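# On the Curse of Depth in the Connectivity of Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Freeman and Bruna showed that the sublevel sets of a regularized ReLU network with one hidden layer become connected as the width grows, and left deeper networks open. We determine the worst-case rate at every depth under path-norm regularization. With $H$ hidden layers of width $m$, the barrier between two networks of bounded norm is $\Theta(m^{-1/(2H)})$ for Lipschitz losses and $\Theta(m^{-1/(2H-1)})$ for smooth losses, up to factors polynomial in $H$. The upper bounds pass through random sub-models and pay the residual error of masking. Our main result is that no path does better, even between two global minimizers. In particular, a barrier of height $1/\mathrm{poly}(H)$ can survive at width exponential in $H$. We also show that the penalty causes this curse of depth. Signed combinations of sub-models cancel most of the residual at a polylogarithmic cost in norm, so the unregularized barrier is $\tilde O(m^{-1/2})$ at every fixed depth.

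## 1 Introduction

This paper studies the landscape of the objective

$$J(\theta):=\mathbb E\,\ell(f_\theta(x),y)+\kappa N(\theta),\qquad f_\theta(x)=a^\top\sigma(W_H\,\sigma(\cdots\sigma(W_1x))).\tag{1}$$

Here $x\in\mathbb R^d$, $\sigma$ is the ReLU, each of the $H$ hidden layers has $m$ neurons, and $\kappa\ge0$. The penalty is the path norm $N(\theta)=|a|^\top|W_H|\cdots|W_1|\mathbf 1$, with absolute values taken entrywise [13]. The expectation may be over a population or a sample. The *barrier* between two networks is

$$\operatorname{bar}(\theta,\theta'):=\inf_{\pi}\max_{t\in[0,1]}J(\pi(t))-\max\{J(\theta),J(\theta')\},$$

where $\pi$ ranges over continuous paths from $\theta$ to $\theta'$.

For $H=1$, Freeman and Bruna [7] proved that barriers vanish at rate $O(m^{-1/d})$. They suggested atomic norms as regularizers for deeper models and left the multilayer ReLU case open. The recent bounds of Baturin [4] also concern one hidden layer and deteriorate with $d$. The deep results in [9, 10, 11, 12, 16] need a width tied to the sample size, or endpoints with a special property such as dropout stability. This leaves the question: *how wide must a deep network be before all barriers between networks of bounded norm are small, regardless of the data?*

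Sub-models also appear in federated learning. Deng, Qiao and Mahdavi [5] analyze training on random sub-models through a masked objective, the loss averaged over the masks, and bound its residual error relative to the full model. Similar quantities arise in our study of the landscape. A sub-model leaves neurons idle, and idle neurons give room to build another network. The residual of masking therefore bounds the barrier. The substantial question is whether this residual can be avoided.

**Contribution.** We prove the following.

- Nested random sub-models give barriers $O(m^{-1/(2H)})$ for Lipschitz losses and $O(m^{-1/(2H-1)})$ for smooth losses, independently of dimension and sample size (Section 2). This part combines known sampling and path constructions.
- Both exponents are optimal for every $H$ (Section 3). This is our main result. It holds for the absolute and squared losses, with bounded data and with global minimizers as endpoints.
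- Without the penalty, multilevel sub-models reduce the barrier to $(C\log m)^{H-1}/\sqrt m$ (Section 4). Consequently, compressing a deep network has different exponents according to whether its norm must be preserved or may grow polylogarithmically.

Further related work and all proofs are in the appendix. Throughout, $\|\cdot\|$ applied to a function is the $L^2$ norm under the input distribution, and $c,C>0$ denote absolute constants.

## 2 Connecting Networks via Random Sub-models

Let $m\ge3$ and $w=\lfloor m/3\rfloor$.

**Assumption 1** (Convexity and boundedness). The loss is nonnegative and convex in its first argument, $\mathbb E\,\ell(0,y)<\infty$, and $\|x\|_\infty\le1$. The endpoints satisfy $N(\theta),N(\theta')\le B$.

**Definition 1.** For $s\in[H]$, an *$s$-sub-model* of $\theta$ is a network with $H$ hidden layers such that:

- its first $s$ layers are those of $\theta$;
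- at most $w$ neurons of layer $s$ have a nonzero outgoing weight;
- each later hidden layer has at most $w$ neurons, with arbitrary weights.

The next lemma adapts the constructions of [9, 12] to the penalized objective.

**Lemma 1.** *Let Assumption 1 hold and $J(\theta),J(\theta')\le\lambda$. Suppose that for every $s\in[H]$, both $\theta$ and $\theta'$ have an $s$-sub-model with objective at most $\lambda$. Then they are joined by a path in $\{J\le\lambda\}$.*

To sample sub-models, divide each neuron by the total absolute weight of the paths from the input to it, ignoring neurons for which this total is zero. The normalized neurons $\phi_i$ satisfy $|\phi_i|\le1$. Above the first layer, and at the output,

$$\phi_i=\sigma\Big(\sum_k c_{ik}\phi_k\Big),\qquad f_\theta=N(\theta)\sum_k c_k\phi_k,\qquad \sum_k|c_{ik}|=\sum_k|c_k|=1,\tag{2}$$

where $k$ runs over the preceding layer. If $N(\theta)=0$, we use sub-models with zero output weights.

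> **Algorithm 1: Nested Sub-model Sampling**
>
> **Input:** network $\theta$, layer $s$, sample sizes $r$ and $n$.
>
> **Sample$(i)$:** If neuron $i$ is in layer $s$, return $\phi_i$. Otherwise draw $k_1,\dots,k_n$ independently with probabilities $|c_{ik}|$, and return the new neuron $\sigma\big(\frac1n\sum_t \operatorname{sign}(c_{ik_t})\,\mathrm{Sample}(k_t)\big)$. Every call uses fresh randomness.
>
> **Output:** the network $\hat\theta$ computing $\frac{N(\theta)}r\sum_{t=1}^r\operatorname{sign}(c_{k_t})\,\mathrm{Sample}(k_t)$, with the $k_t$ drawn independently with probabilities $|c_k|$.

If $rn^{H-1}\le w$, the output is an $s$-sub-model with $N(\hat\theta)\le N(\theta)$. In analogy with [5], we call $\mathbb E J(\hat\theta)$ the *masked objective* and $\mathbb EJ(\hat\theta)-J(\theta)$ the *residual error*. Some realization is at least as good as the average, so Lemma 1 turns a bound on the residual into a bound on the barrier.

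### 2.1 Barrier in Lipschitz Setting

**Assumption 2** (Lipschitz loss). For every $y$, the function $\ell(\cdot,y)$ is $G$-Lipschitz.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then*
$$\operatorname{bar}(\theta,\theta')\le 3GB\sqrt H\,m^{-1/(2H)}.$$

When $\kappa>0$, every point of $\{J\le\lambda\}$ has norm at most $\lambda/\kappa$. Thus all sublevel sets are asymptotically connected, at every depth.

### 2.2 Barrier in Smooth Setting

**Assumption 3** (Smooth loss). For every $y$, the derivative $\ell'(\cdot,y)$ is $\beta$-Lipschitz. Moreover, $\mathbb E\,\ell'(f(x),y)^2\le G^2$ for $f=f_\theta$ and $f=f_{\theta'}$.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Then*
$$\operatorname{bar}(\theta,\theta')\le\big(6GB\sqrt H+3\beta B^2H\big)\,m^{-1/(2H-1)}.$$

Smoothness helps only at the output, where sampling noise costs $1/r$. Inside the network, a ReLU can turn noise of size $1/\sqrt n$ into bias of the same size.

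**■ Comparison to existing works.** The tree sampling in Algorithm 1 is the one E and Wojtowytsch [6] use for approximation. Our proofs need only $\|\phi_i\|\le1$. They therefore also apply when the rows of $W_1$ are measured in $\ell_2$ and $\mathbb Exx^\top\preceq I$, which is the geometry of [4, 7]. For $H=1$ the rates are $m^{-1/2}$ and $m^{-1}$. The corresponding earlier rates are $m^{-1/(d+1)}$ near the optimum for Lipschitz losses [4] and $m^{-1/d}$ for the squared loss [7].

## 3 On the Necessity of the Residual Error

Algorithm 1 never shares a new neuron between two parents, and it never corrects its bias. A general path may do both, and may use neurons unrelated to either endpoint. None of this improves the exponent.

**Theorem 3** (Curse of depth). *Let $H\ge1$ and $m>8^H$. Let $\ell(u,y)$ be $|u-y|$ or $\frac12(u-y)^2$. There exist a dimension $d<2m$, a distribution on $[-1,1]^d\times[-1,1]$, a weight $\kappa>0$, and two global minimizers $\theta^1,\theta^2$ of (1) with path norm at most $1$, such that*

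$$\operatorname{bar}(\theta^1,\theta^2)\ge\begin{cases}cH^{-7}\,m^{-1/(2H)}&\text{for the absolute loss,}\\[2pt] cH^{-9}\,m^{-1/(2H-1)}&\text{for the squared loss.}\end{cases}$$

These instances satisfy our assumptions with $B=1$, $G\le2$ and $\beta=1$. Hence Theorems 1 and 2 are tight up to factors polynomial in $H$. For small $\varepsilon$, the width needed to guarantee barriers below $\varepsilon$ scales as $\varepsilon^{-2H}$ and $\varepsilon^{-(2H-1)}$, respectively. At $m=8^H+1$, the barrier is still inverse polynomial in $H$.

The two minimizers are averaging trees on disjoint sets of inputs, and they agree on the data. Any path between them has a moment at which both input sets carry equal weight. The first layer is too narrow to hold both trees, so at that moment some level has uneven averages. The data turn this unevenness into noise located at the kink of a ReLU. We show that no arrangement of neurons removes the resulting bias without paying for it in norm.

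**Remark 1.** The proof restricts only the width of the first hidden layer. The other layers may be arbitrarily wide.

**■ Comparison to existing works.** Disconnected sublevel sets and spurious valleys are exhibited in [7, 9, 11, 18]. We know of no earlier barrier lower bound for networks of bounded norm whose exponent depends on the depth.

## 4 Connecting Networks via Multilevel Sub-models

The bias of a small sub-model can be estimated by comparing it with one twice as large. Their difference is small, so few samples of it suffice. Summing these corrections over all sizes is the multilevel Monte Carlo method [8], which we apply in every layer. The corrections have both signs, so they increase the path norm.

**Theorem 4.** *Let $\Gamma=6\log_2(2m)$ and $\delta=3B\,\Gamma^{H-1}/\sqrt m$. Under Assumptions 1 and 2,*
$$\operatorname{bar}(\theta,\theta')\le G\delta+\kappa B\,\Gamma^{H-1}.$$
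*Under Assumptions 1 and 3, the same bound holds with an additional term $\beta\delta^2/2$.*

For $\kappa=0$, depth affects only the logarithmic factor. The same contrast appears in compression.

**Corollary 1.** *Let $m\ge8^H$, and consider networks with $H$ hidden layers on inputs in $[-1,1]^d$.*

1. *Every network of any width with path norm at most $1$ is within $L^2$ distance $\Gamma^{H-1}/\sqrt m$ of a width-$m$ network with path norm at most $\Gamma^{H-1}$.*
2. *For some $d$, some input distribution and some network $\theta^*$ with $N(\theta^*)\le1$, every width-$m$ network with $N(\theta)\le N(\theta^*)$ satisfies $\|f_\theta-f_{\theta^*}\|\ge cH^{-7}m^{-1/(2H)}$.*

**■ Comparison to existing works.** The approximation theorem of [6] preserves the path norm and has error of order $m^{-1/(2H)}$ in the largest width $m$. Corollary 1 shows that this exponent is optimal under norm preservation, and that it improves to $1/2$ under a polylogarithmic relaxation. Barron and Klusowski [3] obtain a square-root rate by sampling paths, but their bound involves layerwise variation quantities beyond the path norm.

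## 5 Conclusions & Directions for Future Work

Under path-norm regularization, the worst barrier has the same order as the residual error of nested sub-model sampling. This gives the exact width exponent at every depth. Without the penalty, cancellation removes the dependence of the exponent on depth.

Several questions remain. Our bounds do not match in their polynomial dependence on $H$, and we do not claim that Theorem 4 is optimal. The lower bound uses a dimension proportional to $m$, a chosen value of $\kappa$, and the $\ell_1$ norm in the first layer. The sharp rates for deep networks in fixed dimension, or with Euclidean first-layer norms, are not determined here.

# Appendix

**Organization.** Appendix A covers further related work. Appendix B proves the results of Section 2. Appendix C proves the lower bound. Appendix D proves the results of Section 4.

## A Additional Related Works

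**Mode connectivity.** Nguyen [10, 11] proves exact connectivity of unregularized sublevel sets when a layer is wider than the sample size. Kuditipudi et al. [9] connect networks that are stable under dropout or noise. Shevchenko and Mondelli [16] establish dropout stability for SGD solutions in the mean-field regime. Nguyen, Bréchet and Mondelli [12] bound barriers through networks built on a subset of each layer's features, which is the form taken by Lemma 1.

**Sampling and nested expectations.** Sampling a single layer is Maurey's argument [14, 2]. A deep network written as in (2) is a nested expectation. Plain nested Monte Carlo slows down with the nesting depth [15], and multilevel estimators avoid this slowdown [17]. Theorem 4 transfers that idea to network width. Theorem 3 shows that the plain nested rate becomes optimal once the path norm is charged.

## B Proof of the Upper Bounds

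### B.1 Proof of Lemma 1

Call a neuron *idle* if no path of nonzero weights leads from it to the output. We use two moves.

- Changing the incoming weights of idle neurons leaves them idle and changes neither $f$ nor $N$.
- Since $J$ is convex in $a$, moving $a$ linearly between two points of $\{J\le\lambda\}$ stays in that set.

First move $a$ to reach the $H$-sub-model of $\theta$. Suppose the current network implements the $s$-sub-model for some $s\ge2$. Each of the layers $s,\dots,H$ then has at least $2w$ idle neurons, and layers $1,\dots,s-1$ are intact. Write layers $s,\dots,H$ of the $(s-1)$-sub-model into idle neurons, and move $a$ to its output weights.

Repeating this step reaches a point $\vartheta$ with at most $w$ non-idle neurons in each layer. In the same way, $\theta'$ is joined to such a point $\vartheta'$.

Each layer has at least $w$ positions that are idle in both $\vartheta$ and $\vartheta'$. Starting at $\vartheta$, copy the non-idle part of $\vartheta'$ into these positions and move $a$ to the copy. All other neurons are now idle, so give them their incoming weights from $\vartheta'$. Move $a$ to its value in $\vartheta'$. The copy is now idle, and resetting its incoming weights reaches $\vartheta'$. ∎

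### B.2 Proof of Theorems 1 and 2

**Lemma 2.** *The function $\hat f=f_{\hat\theta}$ produced by Algorithm 1 satisfies*
$$\|\mathbb E\hat f-f_\theta\|^2\le B^2(H-1)/n,\qquad \mathbb E\|\hat f-\mathbb E\hat f\|^2\le B^2/r.$$

*Proof.* Write $\hat\phi_i=\mathrm{Sample}(i)$, so that $\|\hat\phi_i\|\le1$. We claim that $\mathbb E\|\hat\phi_i-\phi_i\|^2\le(l-s)/n$ for $i$ in layer $l$. This is trivial for $l=s$.

For $l>s$, the sampled pre-activation averages $n$ independent terms of norm at most one, so its variance is at most $1/n$. Its bias is $\sum_kc_{ik}(\mathbb E\hat\phi_k-\phi_k)$, whose squared norm is at most $(l-1-s)/n$ by induction. Adding the two and using that $\sigma$ is 1-Lipschitz proves the claim. The same bias and variance calculation at the output proves the lemma. ∎

Under Assumption 2, the residual is at most $GB\sqrt{(H-1)/n+1/r}$. Take $r=n=\lfloor(m/3)^{1/H}\rfloor\ge m^{1/H}/6$.

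Under Assumption 3, the quadratic upper bound on $\ell$ shows that the residual is at most
$$GB\sqrt{\frac{H-1}n}+\frac{\beta B^2}2\Big(\frac{H-1}n+\frac1r\Big).$$
Take $r=\lfloor(m/3)^{1/(2H-1)}\rfloor\ge m^{1/(2H-1)}/6$ and $n=r^2$.

In both cases $rn^{H-1}\le w$, and the bounds hold for every $s$ and both endpoints. Lemma 1 gives the two theorems. ∎

## C Proof of the Lower Bound

We first outline the argument. We construct inequalities that hold for every network and are equalities for two tree networks. Their slacks control how unevenly a network weights the children of each tree node, and how much its first-layer neurons mix different leaves. We then choose the data so that the excess objective dominates all the slacks. The normalization of inputs and labels is postponed to Section C.5.

### C.1 The trees and the tests

Fix $n_2,\dots,n_{H+1}\ge8$, all multiples of $4$. Put $M=\prod_ln_l$ and $\bar n=\max_ln_l$. Take two disjoint trees with leaves at level $1$ and roots at level $H+1$, in which each node of level $l\ge2$ has $n_l$ children. An input is $(z_0,z)\in\mathbb R\times\mathbb R^{2M}$, with one coordinate of $z$ for each leaf. We abbreviate $f(1,z)$ by $f(z)$.

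**The two networks.** For $b\in\{1,2\}$, the network $\theta^b$ has a chain of unit-weight neurons carrying $\sigma(z_0)$. It also has one neuron for each non-root node of tree $b$:
$$h_i=\sigma(z_i)\ \text{ at a leaf},\qquad h_v=\sigma\big(\operatorname{avg}_{u\text{ child of }v}h_u-\sigma(z_0)\big)\ \text{ at levels }2,\dots,H.$$
The output is the average of the tree neurons at level $H$. Width $M+1$ suffices, and unused weights are zero.

When $z_0=1$, set $F_v=h_v+l-1$ for $v$ at level $l\le H$. Then
$$F_i=\max\{z_i,0\},\qquad F_v=\max\{\operatorname{avg}_{u\text{ child of }v}F_u,\ l-1\}.$$
The output equals $F-(H-1)$, where $F$ is the average of $F_v$ over the children of the root.

**Path masses.** For an arbitrary network $\theta$, let $p_i$ be the total absolute weight of the paths from $z_i$ to the output. Define $N_0$ in the same way for $z_0$. With $\mu=\sum_ip_i$, we have $N(\theta)=\mu+N_0$. For $\theta^b$, the vector $p$ is uniform on the leaves of tree $b$, $\mu=1$, and $N_0=H-1$.

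Let $p(v)$ be the sum of $p_i$ over the leaves below $v$. For $2\le l\le H+1$, define the *imbalance*
$$T_l(p)=\sum_{u\text{ at level }l-1}|\gamma_u|,\qquad \gamma_u=p(u)-\frac{p(\text{parent of }u)}{n_l}.$$
It is subadditive and positively homogeneous in $p$, and $T_l(p)\le2\mu$.

**Test points.** Let $\tau=3H+2$ and $\bar z=\tau\mathbf 1$. For a test at level $l\ge2$, draw independent $V_u\sim\mathrm{Unif}[0,1]$ for the nodes of level $l-1$ in both trees. Let $\zeta_u\in[-1,1]$ be $V_u$ minus the average of $V$ over the children of its parent. For a leaf $i$, write $u$ and $v$ for its ancestors at levels $l-1$ and $l$, where $u=i$ if $l=2$.

- *Inner test, $2\le l\le H$.* Group the nodes of level $l$ into fixed pairs of siblings. Independently in each pair, give a uniformly chosen node $\chi_v=1$ and the other $\chi_v=0$. Draw one independent $Z\sim\mathrm{Unif}[2H,2H+1]$, and set
$$z_i^+=l-1+\zeta_u+\chi_vZ,\qquad z_i^-=z_i^+-(1-\chi_v).$$
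- *Root test, $l=H+1$.* Set $z_i^+=H+\zeta_u$.
- *Leaf test.* Independently in each group of sibling leaves, let $\xi$ be a uniformly random arrangement with a quarter of its entries $+1$, a quarter $-1$, and half $0$. Set $z_i^\circ=2H\cdot\mathbf 1\{\xi_i=0\}$. The test points are $z^\circ$ and $z^\circ\pm\xi$.

All coordinates lie in $[-1,\tau]$, and $\bar z_i-z_i^+\ge1$. For $f=f_\theta$, define the slacks
$$\begin{aligned}
A_l&=\langle p,\bar z-z^+\rangle-f(\bar z)+f(z^+)&&(2\le l\le H+1),\\
Q_l&=2A_l+f(z^+)-f(z^-)&&(2\le l\le H),\\
K&=\langle p,|\xi|\rangle-f(z^\circ+\xi)-f(z^\circ-\xi)+2f(z^\circ),\\
K_0&=N_0-f(0,\bar z)+f(1,\bar z).
\end{aligned}$$
Since $\sigma$ is 1-Lipschitz,
$$|f(z_0,z)-f(z_0',z')|\le N_0|z_0-z_0'|+\langle p,|z-z'|\rangle.\tag{3}$$
In particular, $A_l\ge0$ and $K_0\ge0$.

**Lemma 3.** *The networks $\theta^1$ and $\theta^2$ take a common value $f^*\in[0,\tau]$ at every point used above, and all their slacks vanish.*

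*Proof.* At $\bar z$ we have $F=\tau$. At $(0,\bar z)$ the output is $\tau$. Hence $K_0=0$.

Consider an inner test at $z^+$. The leaves below a node $u$ of level $l-1$ share a value that is at least $l-2$, so $F_u$ equals that value. The $\zeta_u$ sum to zero over siblings, so $F_v=l-1+\chi_vZ$. Every sibling group at level $l$ averages to $l-1+Z/2$, which exceeds all later thresholds. Therefore $F=l-1+Z/2=\langle p,z^+\rangle$.

At $z^-$, only nodes with $\chi_v=0$ are affected. Their children have $F_u=\max\{l-2+\zeta_u,l-2\}\le l-1$, so $F_v$ remains $l-1$. Thus $A_l=Q_l=0$.

In the root test, $F=H=\langle p,z^+\rangle$. In the leaf test, $F=H$ at $z^\circ$ and $F=H+\frac14$ at $z^\circ\pm\xi$, while $\langle p,|\xi|\rangle=\frac12$. ∎

### C.2 The inner tests

Fix $2\le l\le H$ and drop the subscript $l$ from $A,Q,T,n$. Put
$$q=\frac1{8H},\qquad \rho(p)=\frac{q^{3/2}\,T(p)}{18\sqrt n}.$$

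We use Ball's cube slicing theorem [1] in the following form. If the $U_j$ are independent and uniform on intervals of length one, and $\gamma\ne0$, then $\sum_j\gamma_jU_j$ has density at most $\sqrt2/\|\gamma\|_2$.

**Lemma 4** (Imbalance creates noise). *For every $p\ge0$ and $t\in\mathbb R$,*
$$\Pr\big(|\langle p,z^+\rangle-t|<\rho(p)\big)\le q.$$

*Proof.* We may assume $T>0$. With $\mu_+=\sum_v\chi_vp(v)$,
$$\langle p,z^+\rangle=(l-1)\mu+\sum_u\gamma_uV_u+\mu_+Z.$$
Conditionally on $\chi$, this has density at most $\sqrt2/\nu$, where $\nu^2=\|\gamma\|_2^2+\mu_+^2$.

For $v$ at level $l$, let $t_v=\sum_{u\text{ child of }v}|\gamma_u|$. Then $t_v\le2p(v)$ and $\sum_vt_v^2\le n\|\gamma\|_2^2$. The sum $\sum_v\chi_vt_v$ is at most $2\mu_+$, has mean $T/2$, and has variance at most $n\|\gamma\|_2^2/4$. By Chebyshev's inequality, with probability at least $1-q/2$,
$$\frac T2\le2\mu_++\sqrt{\frac n{2q}}\,\|\gamma\|_2\le\sqrt{\frac{2n}q}\,\nu.$$
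The last step uses $n/(2q)\ge4$. On this event, $\nu\ge\frac T3\sqrt{q/n}$. The conditional probability in question is then at most $2\sqrt2\,\rho(p)/\nu\le q/2$. ∎

To handle arbitrary weights, we use cones of pairs $(g,p)$, where $g$ is a function of $z$ and $p\ge0$. Let $\mathcal C_0$ consist of the nonnegative combinations of $(\pm z_i,e_i)$ and $(\pm1,0)$, where $e_i$ is a standard basis vector. Let $\mathcal C_k$ consist of the nonnegative combinations of
$$(\max\{g,0\},p)\quad\text{and}\quad(\min\{g,0\},p),\qquad (g,p)\in\mathcal C_{k-1}.$$

Each cone is closed under $(g,p)\mapsto(-g,p)$, because $-\max\{g,0\}=\min\{-g,0\}$. By induction, every pre-activation in layer $k+1$, paired with its vector of path masses, belongs to $\mathcal C_k$. Likewise, $(f_\theta,p)\in\mathcal C_H$.

Every pair in these cones satisfies $|g(z)-g(z')|\le\langle p,|z-z'|\rangle$. Define $A(g)$ and $Q(g)$ by the formulas above, with $g$ in place of $f$. Both are linear in the pair $(g,p)$, and $A(g)\ge0$.

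**Lemma 5** (Effect of one ReLU). *Let $(g,p)\in\mathcal C_k$, and let $h$ be $\max\{g,0\}$ or $\min\{g,0\}$. Put $\mu=\|p\|_1$ and $t=\langle p,\bar z\rangle-g(\bar z)$, which is not random. Then, pointwise,*
$$Q(h)\ge\min\big\{Q(g),\ \mu,\ |\langle p,z^+\rangle-t|\big\}.$$

*Proof.* Write $g^-,g^+,\bar g$ for the values at $z^-,z^+,\bar z$, and similarly for $h$. There are three cases.

1. Suppose $\bar h\le h^+$. Then $A(h)\ge\langle p,\bar z-z^+\rangle\ge\mu$ and $h^+-h^-\ge-\mu$. Hence $Q(h)\ge\mu$.

2. Suppose $\bar h>h^+$ and $h^+-h^-\ge g^+-g^-$. Clipping is nondecreasing and 1-Lipschitz, so $0<\bar h-h^+\le\bar g-g^+$. Hence $A(h)\ge A(g)$ and $Q(h)\ge Q(g)$.

3. Suppose $\bar h>h^+$ and $h^+-h^-<g^+-g^-$. Then $g^-<g^+<\bar g$. The clipping map is flat on part of $[g^-,g^+]$ and increasing on part of $[g^+,\bar g]$. This forces $h=\max\{g,0\}$ and $g^-<0<\bar g$. Therefore
$$Q(h)=2A(g)+2\sigma(-g^+)+\sigma(g^+)\ge|g^+-A(g)|=|\langle p,z^+\rangle-t|.\qquad∎$$

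A ReLU can thus reduce the slack below $\rho(p)$ only on an event of probability at most $q$. The next lemma shows that these exceptional probabilities add over layers, however many neurons each layer has.

**Lemma 6.** *Every network satisfies $Q_l\ge0$ and $T_l(p)\le3300\,H^{5/2}\sqrt{n_l}\;\mathbb EQ_l$.*

*Proof.* We prove by induction on $k\le H$ that each $(g,p)\in\mathcal C_k$ satisfies $Q(g)\ge0$ and
$$\mathbb E[Q(g)\mathbf 1_E]\ge q\rho(p)\quad\text{for every event }E\text{ with }\Pr(E)\ge\tfrac34+2kq.\tag{4}$$
Both statements are preserved by nonnegative combinations, since $Q$ is linear and $\rho$ is subadditive and positively homogeneous. It suffices to check the generators.

For $k=0$, constants have $Q=\rho=0$. We also have $Q(z_i)=1-\chi_v$ and $Q(-z_i)\ge3$. In these two cases, the left side of (4) is at least $\frac14\ge q\rho(e_i)$.

For $k\ge1$, let $h$ be a clipping of $g$, with $(g,p)\in\mathcal C_{k-1}$. Lemma 5 gives $Q(h)\ge0$. Split $E$ into $E_1=E\cap\{Q(h)\ge Q(g)\}$ and $E_2=E\setminus E_1$.

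If $\Pr(E_1)\ge\frac34+2(k-1)q$, apply the induction hypothesis to $g$ and $E_1$. Otherwise $\Pr(E_2)>2q$. Since $\mu\ge\rho(p)$, Lemmas 4 and 5 show that $Q(h)\ge\rho(p)$ on a subset of $E_2$ of probability at least $q$. This proves (4).

Finally, take $k=H$ and let $E$ be the whole space, noting that $\frac34+2Hq=1$. The stated constant follows from $18\cdot8^{5/2}<3300$. ∎

### C.3 The root and leaf tests

With $z^+$ drawn from the root test, define
$$e=|f(\bar z)-f^*(\bar z)|+\mathbb E|f(z^+)-f^*(z^+)|,\qquad \eta=e+\mathbb EA_{H+1}.$$

**Lemma 7.** *Every network satisfies $|\mu-1|\le\eta/4$ and $T_{H+1}(p)\le17\sqrt{n_{H+1}}\,\eta$.*

*Proof.* We have $f^*(\bar z)-f^*(z^+)=2H+2$ and $\langle p,\bar z-z^+\rangle=(2H+2)\mu-\sum_u\gamma_uV_u$. The definition of $A_{H+1}$ therefore gives
$$\mathbb E\Big|(2H+2)(\mu-1)-\sum_u\gamma_uV_u\Big|\le\eta.$$
The sum has mean zero because $\sum_u\gamma_u=0$. Jensen's inequality proves the first claim.

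If $\gamma\ne0$, the density bound shows that the absolute value exceeds $\|\gamma\|_2/6$ with probability at least $\frac12$. Thus $\|\gamma\|_2\le12\eta$. The vector $\gamma$ has $2n_{H+1}$ entries, so Cauchy–Schwarz proves the second claim. ∎

**Lemma 8.** *If the first layer has at most $m$ neurons, there is a set $\mathcal S$ of at most $m$ leaves with $\sum_{i\notin\mathcal S}p_i\le14\,\mathbb EK$. In particular, $\mathbb EK\ge0$.*

*Proof.* Let $w_j$ be row $j$ of $W_1$ restricted to the leaves. Let $o_j$ be the total absolute weight of the paths from that neuron to the output. Then $p=\sum_jo_j|w_j|$.

To each function $g$, associate the pair of increments $g(z^\circ\pm\xi)-g(z^\circ)$. Measure a pair $(b_1,b_2)$ by the norm $\max\{|b_1|,|b_2|,|b_1+b_2|\}$. A ReLU multiplies each increment by a number in $[0,1]$, and this cannot increase the norm. Indeed, the norm is $|b_1|+|b_2|$ when the signs agree and $\max\{|b_1|,|b_2|\}$ otherwise.

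The pre-activation of first-layer neuron $j$ has norm $|\langle w_j,\xi\rangle|$. The triangle inequality, applied through the layers, gives
$$K\ge\sum_jo_j\big(\langle|w_j|,|\xi|\rangle-|\langle w_j,\xi\rangle|\big).$$

For distinct leaves $i,i'$, each of the events $\xi_i\xi_{i'}=1$ and $\xi_i\xi_{i'}=-1$ has probability at least $\frac{n_2-4}{8(n_2-1)}\ge\frac1{14}$. Fix $j$ with $w_j\ne0$. Let $P_+$ and $P_-$ be the sums of the positive and negative parts of the numbers $w_{ji}\xi_i$. The $j$th bracket equals $2\min\{P_+,P_-\}\ge2P_+P_-/\|w_j\|_1$. Its expectation is therefore at least
$$\frac{\|w_j\|_1^2-\|w_j\|_2^2}{14\|w_j\|_1}\ge\frac{\|w_j\|_1-\|w_j\|_\infty}{14}.$$
Let $\mathcal S$ contain one coordinate of largest absolute value from each $w_j$. ∎

### C.4 The data distribution

In each test, $\mathbb Ez_i^+$ or $\mathbb E|\xi_i|$ is the same for all leaves. Hence the terms involving $p$ in $\sum_{l=2}^H\mathbb EQ_l+\mathbb EA_{H+1}+\mathbb EK$ add up to $\Lambda\mu$, for a constant $0<\Lambda\le2H\tau\le10H^2$. Define the total slack
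$$D(\theta)=\sum_{l=2}^H\mathbb EQ_l+\mathbb EA_{H+1}+\mathbb EK+\Lambda K_0.$$
Every summand is nonnegative, and $D(\theta^1)=D(\theta^2)=0$.

Apart from $\Lambda(\mu+N_0)$, the terms of $D$ are expected values of $f_\theta$ at test points. The absolute values of their coefficients sum to $\omega=6H+2\Lambda\le26H^2$. Choose one of these terms with probability proportional to its absolute coefficient. Let $X$ be its test point, and let $S\in\{\pm1\}$ be the opposite of its sign. Then
$$D(\theta)=\Lambda N(\theta)-\omega\,\mathbb E[Sf_\theta(X)].$$

Set $\kappa=\Lambda/(2\omega)$ and draw an example as follows.

- With probability $\frac12$, use the input $X$ with label $f^*(X)+S$.
- With probability $\frac14$, use $(1,\bar z)$ with label $f^*(\bar z)$.
- With probability $\frac14$, use a root test point $(1,z^+)$ with label $f^*(z^+)$.

Let $\alpha=1$ for the absolute loss and $\alpha=2$ for the squared loss. On examples of the first kind, both losses satisfy $\ell(f,y)-\ell(f^*,y)\ge-S(f-f^*)$. The other examples contribute at least $e^\alpha/16$ to the risk. Writing $J^*=J(\theta^1)=J(\theta^2)$, we obtain
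$$J(\theta)-J^*\ge\frac{D(\theta)}{2\omega}+\frac{e^\alpha}{16}.\tag{5}$$
Thus $\theta^1$ and $\theta^2$ are global minimizers at every width greater than $M$.

**Proposition 1.** *Let $\mu_1$ and $\mu_2$ be the masses that $p$ gives to the two trees. If $\theta$ has at most $m$ first-layer neurons and $m\max\{\mu_1,\mu_2\}\le\frac34\mu M$, then*
$$J(\theta)-J^*\ge cH^{-9/2}\min\big\{\bar n^{-1/2},\ n_{H+1}^{-\alpha/2}\big\}.$$

*Proof.* Let $p^{(l)}$ be obtained by averaging $p$ over the leaves below each node of level $l$. Then $p^{(1)}=p$ and $\|p^{(l-1)}-p^{(l)}\|_1=T_l(p)$.

The entries of $p^{(H+1)}$ are $\mu_1/M$ and $\mu_2/M$. By hypothesis, this vector has mass at least $\mu/4$ outside the set $\mathcal S$ of Lemma 8. Hence
$$\frac\mu4\le14\,\mathbb EK+\sum_{l=2}^{H+1}T_l(p).$$
Lemmas 6 and 7 now give
$$\frac14\le3300\,H^{5/2}\sqrt{\bar n}\,D(\theta)+18\sqrt{n_{H+1}}\,e.$$
One of the two terms on the right is at least $\frac18$. Substituting into (5) proves the claim. ∎

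### C.5 Proof of Theorem 3

**Branching numbers.** For the absolute loss, give each $n_l$ the target $m^{1/H}$. For the squared loss, give $n_{H+1}$ the target $m^{1/(2H-1)}$ and every other $n_l$ the target $m^{2/(2H-1)}$. In both cases the targets have product $m$. Cap each $n_l$ at the least multiple of $4$ that is at least $8$ and at least its target. The cap is at most eight times the target.

Start with all $n_l=8$, so that $M=8^H<m$. Raise the numbers toward their caps, one at a time, in steps of $4$. Each step multiplies $M$ by at most $\frac32$, and the product of the caps is at least $m$. Stop at the last configuration with $M<m$. Then
$$M+1\le m\le\tfrac32M,\qquad d=2M+1<2m.$$

**Crossing.** Along any path from $\theta^1$ to $\theta^2$, the continuous quantity $\mu_1-\mu_2$ goes from $1$ to $-1$. At a point where it vanishes, $m\max\{\mu_1,\mu_2\}=m\mu/2\le\frac34\mu M$. Proposition 1 shows that the barrier is at least $cH^{-9/2}m^{-1/(2H)}$ for the absolute loss, and at least $cH^{-9/2}m^{-1/(2H-1)}$ for the squared loss.

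**Normalization.** Divide the inputs by $\tau$, the output weights by $2H$, and the labels by $2H\tau$. Replace $\kappa$ by $2H\kappa(2H\tau)^{-\alpha}$. Inputs and labels now lie in $[-1,1]$, and both minimizers have path norm $\frac12$. By homogeneity, the objective is multiplied by $(2H\tau)^{-\alpha}\ge(10H^2)^{-\alpha}$. This gives the stated powers of $H$. ∎

## D Proof of the Multilevel Bounds

**Lemma 9.** *Fix a network of any width and a layer $s\in[H]$. Let $g$ be a normalized pre-activation in layer $l>s$, as in (2), where $l=H+1$ denotes the normalized output. For every integer $1\le k\le m$, there is a network $\hat g$ built on layer $s$ that uses at most $k$ neurons in each of the layers $s,\dots,l-1$, has path norm at most $\Gamma^{l-s-1}$, and satisfies*
$$\|\hat g-g\|\le\Gamma^{l-s-1}/\sqrt k.$$

*Proof.* By (2), $g=\mathbb E[S_I\phi_I]$ for a random neuron $I$ of layer $l-1$ and signs $S_i$. If $l=s+1$, an average of $k$ independent samples has path norm at most one and mean squared error at most $1/k$. Choose a realization meeting this bound.

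Now let $l>s+1$, and write $\phi_i=\sigma(g_i)$, $A=\Gamma^{l-s-2}$ and $L=\log_2(2m)$. If $k<2L$, the choice $\hat g=0$ suffices. Otherwise, let $R\ge0$ be the largest integer with $2L\,2^R\le k$. Then $R+1\le L$ and $2^R>k/(4L)$.

For $0\le j\le R$, let $\hat g_{i,j}$ be the approximation of $g_i$ with budget $2^j$ given by induction. Set $\hat g_{i,-1}=0$. Then $\|\hat g_{i,j}-g_i\|\le A2^{-j/2}$ for $-1\le j\le R$. Define
$$\Delta_j(i)=S_i\big(\sigma(\hat g_{i,j})-\sigma(\hat g_{i,j-1})\big),\qquad\text{so that}\qquad\|\Delta_j(i)\|^2\le6A^22^{-j}.$$

Independently for each $j$, average $2^{R-j}$ independent copies of $\Delta_j(I)$. Let $\hat g$ be the sum of these averages. Its expectation telescopes to $\mathbb E[S_I\sigma(\hat g_{I,R})]$. Adding squared bias and variance gives
$$\mathbb E\|\hat g-g\|^2\le A^22^{-R}+6(R+1)A^22^{-R}\le\frac{28L^2A^2}k\le\frac{\Gamma^2A^2}k.$$

One copy of $\Delta_j(I)$ uses at most $2\cdot2^j$ neurons in each of the layers $s,\dots,l-1$. The total is at most $2(R+1)2^R\le k$. Each average has path norm at most $2A$, so $\hat g$ has path norm at most $2LA\le\Gamma A$. Choosing a realization that meets the error bound completes the induction. ∎

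### D.1 Proof of Theorem 4

Apply Lemma 9 with $l=H+1$ and $k=w\ge m/5$, and multiply the output by $N(\theta)$. For each $s$, this gives an $s$-sub-model within distance $\delta$ of $f_\theta$, with path norm at most $B\Gamma^{H-1}$. Its risk exceeds that of $\theta$ by at most $G\delta$ under Assumption 2, and by at most $G\delta+\beta\delta^2/2$ under Assumption 3. The same holds for $\theta'$, so Lemma 1 applies. ∎

### D.2 Proof of Corollary 1

The first claim is Lemma 9 with $s=1$, $l=H+1$ and $k=m$.

For the second, use the absolute loss and choose the branching numbers as in Section C.5, with $3m$ in place of $m$. Then $M\ge2m$ and $\bar n\le24m^{1/H}$. Every width-$m$ network therefore satisfies the hypothesis of Proposition 1. Take $\theta^*=\theta^1$ and normalize as in Section C.5. Whenever $N(\theta)\le N(\theta^*)$,
$$\|f_\theta-f_{\theta^*}\|\ge\mathbb E|f_\theta-f_{\theta^*}|\ge J(\theta)-J(\theta^*)\ge cH^{-7}m^{-1/(2H)}.\qquad∎$$
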